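\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{mathpazo}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep, label=\textup{(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\allowdisplaybreaks

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\curl}{\operatorname{curl}}
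\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Cost of a Generalized Bregman Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A maximally monotone operator has a family of convex representative functions, and each of them induces a generalized Bregman distance. When the operator is a gradient, one of these distances, the classical one, is easy to evaluate. We show that beyond gradients there is in general no easy choice, and we determine the cost of the best choice. Consider the $k$-cyclically monotone operators on $\RR^n$ with a fixed bound on the condition number. Once the accuracy is finer than order $1/k^2$, the cheapest generalized Bregman distance requires $\exp(\Theta(n/k^2))$ evaluations of the operator, up to polynomial factors. The lower bound holds for every rule that selects a representative, including randomized rules. The upper bound is attained by a new representative function, whereas the Fitzpatrick function and its conjugate cost $\exp(\Omega(n))$ even for gradients. We also exhibit piecewise linear monotone operators for which no representative can be evaluated in polynomial time unless $\mathrm P=\mathrm{NP}$.
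\end{abstract}

\section{Introduction}

We work in the Euclidean space $\RR^n$, where $n\ge2$, and we fix a number $\kappa>1$. The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $\kappa$. Those without subscripts may change from line to line.

The distance that Bregman \cite{Bre67} attached to a differentiable convex function $f$ can be written as
\begin{equation}\label{e:breg}
\D_f(x,y)=f(x)+f^*(\nabla f(y))-\scal{x}{\nabla f(y)}.
\end{equation}
Fitzpatrick \cite{Fit88} showed that every maximally monotone operator $S$ has convex \emph{representative functions}, which play the part of $f\oplus f^*$. Burachik and Mart\'inez-Legaz \cite{BML18} used them to extend \eqref{e:breg}. For a single-valued operator $S$ and a representative $h$, their distance is
\begin{equation}\label{e:gbd}
\D_h(x,y):=h(x,Sy)-\scal{x}{Sy}.
\end{equation}
Burachik, Dao, and Lindstrom called it the \emph{generalized Bregman distance (GBD)}. They studied its coercivity in \cite{BDL21}, and its envelopes and proximity operators in \cite{BDL21b}.

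Any algorithm built on a GBD has to evaluate it. This is already laborious for $S=\log$ on the half-line, as the computation of the largest representative in \cite{BDL21} shows, and that paper closes by asking for a catalogue of useful distances that can be computed. Formulas for Fitzpatrick functions are known for linear operators \cite{BBW07} and for particular subdifferentials \cite{BMS06,RCDB24}, and there are numerical methods in low dimension \cite{GL09}. Self-conjugate representatives exist for all maximally monotone operators on $\RR^n$ \cite{BW09,Gho08}, but their constructions start from the Fitzpatrick function.

The difficulty of any one representative says little about the family. The Fitzpatrick function of a gradient can be very hard to evaluate, and yet \eqref{e:breg} is just a line integral of $\nabla f$. The question to ask is therefore whether \emph{some} representative of a monotone operator is always easy to evaluate.

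We answer it along the hierarchy of cyclic monotonicity, which leads from monotone operators to gradients. For $k\ge2$, an operator $S$ is \emph{$k$-cyclically monotone} if
\[
\sum_{i=1}^k\scal{x_{i+1}-x_i}{Sx_i}\le0\qquad\text{whenever } x_{k+1}=x_1;
\]
see \cite{Asp70,BBBRW07}. Let $\M_{n,k}$ be the set of $k$-cyclically monotone operators $S\colon\RR^n\to\RR^n$ such that
\begin{equation}\label{e:cond}
\scal{x-y}{Sx-Sy}\ge\kappa^{-1}\|x-y\|^2,\qquad \|Sx-Sy\|\le\kappa\|x-y\|\qquad(x,y\in\RR^n).
\end{equation}
Let $Q(n,k,\eps)$ be the least number of evaluations of $S$ that suffices to compute $\D_h(x,y)$ within $\eps\|x-y\|^2$ for all $S\in\M_{n,k}$, when we are free to choose the representative $h$ of each $S$. Definition~\ref{d:scheme} makes this precise.

\begin{theorem}[The cost of the cheapest GBD]\label{t:main}
Let $n,k\ge2$ and $0<\eps\le1/2$. Then the following hold:
\begin{enumerate}
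\item\label{t:main1} If $\eps\ge C/k^2$, then $Q(n,k,\eps)\le C/\eps$.
\item\label{t:main2} For every $\eps$, we have $Q(n,k,\eps)\le(n/\eps)^C\exp(Cn/k^2)$.
\item\label{t:main3} If $\eps\le c/k^2$, then $Q(n,k,\eps)\ge ck^{-2}\exp(cn/k^2)$.
\end{enumerate}
\end{theorem}

For $k=2$, every way of representing monotone operators thus has exponential cost, at a fixed accuracy and however close $\kappa$ is to $1$. By contrast, solving $Sx=v$ to relative accuracy $\eps$ takes only $C\log(1/\eps)$ evaluations. At accuracy $n^{-2}$, a GBD of polynomial cost exists if and only if $k=\Omega(\sqrt{n/\log n})$. We know of no earlier lower bound that covers all representatives of an operator.

\subsection{Outline and contributions}

Section~\ref{s:prelim} recalls representative functions, sets up the model of computation, and relates cyclic monotonicity to circulation.

In Section~\ref{s:upper}, we prove the upper bounds. The line integral of $S$ gives a function that need not be convex, but that misses convexity by a relative amount of order $1/k^2$. We turn it into an exact representative by taking logarithmic Laplace transforms at all scales. To evaluate the result, we use the integration algorithm of Applegate and Kannan \cite{AK91}. Sampling has been applied to the minimization of approximately convex functions in \cite{BLNR15}.

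Section~\ref{s:lower} contains the lower bounds. The main argument glues three gradients into one monotone operator in such a way that the algorithm sees only one of them at a time. Hiding a random direction is a standard device of oracle complexity \cite{NY83}. The closest precedent for our use of it is the lower bound of Kornowski and Shamir \cite{KS22} for smoothing Lipschitz functions, which also uses thin parallel slabs. We then show that, when the condition number is unrestricted, polynomially many evaluations cannot approximate any GBD within a factor $o(n/\log n)$. Finally, we prove NP-hardness for operators given by a formula. Section~\ref{s:conclusion} lists some open questions.

\section{Preliminaries on representative functions and their evaluation}\label{s:prelim}

All operators in this paper are strongly monotone Lipschitz maps of $\RR^n$. They are therefore maximally monotone and bijective. Under \eqref{e:cond}, the inverse $S^{-1}$ is $\kappa$-Lipschitz.

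\subsection{Representative functions}

Write $\G(S)$ for the graph of $S$, and $q(z):=\scal xv$ for $z=(x,v)\in\RR^{2n}$. The family $\HH(S)$ of \emph{representatives} of $S$ consists of the lower semicontinuous convex functions $h\colon\RR^{2n}\to\left]-\infty,+\infty\right]$ such that $h\ge q$, with equality exactly on $\G(S)$.

\begin{fact}[\cite{Fit88,BS02}]\label{f:fitz}
The family $\HH(S)$ has a largest member $\sigma_S$. Its smallest member is the Fitzpatrick function
\[
F_S(z)=q(z)+\sup_{\bar z\in\G(S)}\bigl(-q(z-\bar z)\bigr).
\]
\end{fact}

Consequently, every $h\in\HH(S)$ satisfies
\begin{subequations}
\begin{align}
\D_h(x,y)&\ge\scal{x-\xi}{S\xi-Sy}&&\text{for all }\xi\in\RR^n,\label{e:low}\\
\D_h(x,y)&\le\scal{u}{u^*}&&\text{whenever }S(x\pm u)=Sy\pm u^*.\label{e:up}
\end{align}
\end{subequations}
The first inequality is $h\ge F_S$. The second is the convexity of $h$ between the two points $(x\pm u,Sy\pm u^*)$ of the graph.

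\subsection{Evaluation schemes}

\begin{definition}\label{d:scheme}
A \emph{scheme of accuracy $\eps$ and cost $Q$} for a class $\M$ of operators consists of
\begin{enumerate}[label=(\alph*)]
\item a random string $\omega$;
\item a representative $h_{S,\omega}\in\HH(S)$ for each $S\in\M$ and each $\omega$;
\item an algorithm that, given $(x,y,\omega)$, queries the value of $S$ at no more than $Q$ adaptively chosen points and returns a number $A\in[0,+\infty]$.
\end{enumerate}
We require that, for every $S\in\M$ and all $x,y\in\RR^n$,
\[
|A-\D_{h_{S,\omega}}(x,y)|\le\eps\|x-y\|^2\qquad\text{with probability at least }1-\eps,
\]
where $\infty-\infty:=0$. The least cost of such a scheme for $\M_{n,k}$ is $Q(n,k,\eps)$.
\end{definition}

The queries and the output may be arbitrary measurable functions of the available data. No continuity or invariance is required of the map $S\mapsto h_{S,\omega}$. We will use one known result for the upper bound and one for the lower bounds.

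\begin{fact}[Integration of nearly log-concave functions \cite{AK91}]\label{f:AK}
Let $f\colon[-1,1]^m\to\RR$ be $\Lambda$-Lipschitz and within uniform distance $b$ of a convex function. There is a randomized algorithm that, given $m,\Lambda,b$, and $\eps$, returns $\log\int_{[-1,1]^m}e^{-f}$ within $\eps$ with probability at least $1-\eps$. The number of values of $f$ that it uses is bounded by a fixed polynomial in $m$, $\Lambda$, $e^b$, and $1/\eps$.
\end{fact}

\begin{fact}[{\cite[Lemma~2.2]{Bal97}}]\label{f:cap}
Let $w$ be uniformly distributed on the unit sphere of an $m$-dimensional subspace of $\RR^n$. If $\|u\|\le1$ and $t>0$, then $|\scal uw|\ge t$ with probability at most $2\exp(-mt^2/2)$.
\end{fact}

\subsection{Cyclic monotonicity and circulation}

Let $S$ satisfy \eqref{e:cond}. Define the line integral $I$ and the \emph{line integral distance} $\LL$ by
\[
I(y,x):=\int_0^1\scal{x-y}{S(y+t(x-y))}\,dt,\qquad \LL(x,y):=I(y,x)-\scal{x-y}{Sy};
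\]
compare the operator-based divergence of \cite{VB26}. From \eqref{e:cond},
\begin{equation}\label{e:L}
\frac1{2\kappa}\|x-y\|^2\le\LL(x,y)\le\frac\kappa2\|x-y\|^2.
\end{equation}
The Jacobian $S'$ exists almost everywhere. We write $\curl S$ for the essential supremum of the operator norm $\|S'-S'^\top\|$. The polygon computation in the next lemma goes back to Asplund \cite{Asp70}.

\begin{lemma}\label{l:curl}
Let $S$ satisfy \eqref{e:cond}, and let $\delta:=\curl S$. Then the following hold:
\begin{enumerate}
\item\label{l:curl1} $|I(x_1,x_2)+I(x_2,x_3)+I(x_3,x_1)|\le\frac\delta2\|x_2-x_1\|\,\|x_3-x_1\|$.
\item\label{l:curl2} If $S$ is $k$-cyclically monotone, then $\delta\le8\kappa/k$.
\item\label{l:curl3} If $\delta\le2/(\kappa k)$, then $S$ is $k$-cyclically monotone.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:curl1}: For smooth $S$, this is Stokes' theorem. The general case follows by mollification, which does not increase $\delta$.

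\ref{l:curl2}: Since $\delta\le2\kappa$, we may assume that $k\ge4$. Let $J$ be the Jacobian at a point of differentiability. By rescaling, $J$ is $k$-cyclically monotone. Test it on the regular $k$-gon inscribed in the unit circle spanned by orthonormal vectors $e_1,e_2$. This gives
\[
\frac k2\sin(2\pi/k)\scal{e_2}{(J-J^\top)e_1}\le\frac12\sum_{i=1}^k\scal{x_{i+1}-x_i}{J(x_{i+1}-x_i)}\le2k\kappa\sin^2(\pi/k).
\]
Hence $\|J-J^\top\|\le2\kappa\tan(\pi/k)\le8\kappa/k$.

\ref{l:curl3}: Let the closed polygon $x_1,\dots,x_k$ have perimeter $P$. Cut it into triangles with common vertex $x_1$. As $\|x_i-x_1\|\le P/2$, part \ref{l:curl1} and \eqref{e:L} yield
\[
\sum_{i=1}^k\scal{x_{i+1}-x_i}{Sx_i}=\sum_{i=1}^kI(x_i,x_{i+1})-\sum_{i=1}^k\LL(x_{i+1},x_i)\le\frac{\delta P^2}4-\frac{P^2}{2\kappa k}\le0.\qedhere
\]
\end{proof}

\section{How to compute a distance without a potential}\label{s:upper}

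In this section, $S\in\M_{n,k}$ is fixed. For $z=(x,v)$ and $y=S^{-1}v$, put
\[
d(z):=\|x-y\|,\qquad B(z):=\LL(x,y)=\int_0^1\scal{x-y}{S(y+t(x-y))-Sy}\,dt.
\]
The function $d$ is $(1+\kappa)$-Lipschitz and vanishes exactly on $\G(S)$. Both factors in the integrand are $C$-Lipschitz in $z$ and have norm at most $\kappa d(z)$. Therefore
\begin{equation}\label{e:Blip}
|B(z')-B(z)|\le C\bigl(d(z)+\|z'-z\|\bigr)\|z'-z\|.
\end{equation}

\begin{example}[Gradients]
If $S=\nabla f$, then $\LL=\D_f$ and $q+B=f\oplus f^*$. In particular, $q+B$ is convex.
\end{example}

\subsection{The line integral is almost a representative}

\begin{lemma}\label{l:almost}
Suppose that $k\ge16\kappa^2$ and $1-1/(8\kappa^2)\le\alpha\le1$, and set $H:=q+\alpha B$. For each $z$, there is an affine function $\ell_z$ such that $\ell_z(z)=H(z)$ and
\begin{equation}\label{e:almost}
H(z')\ge\ell_z(z')+\frac{\|z'-z\|^2}{8\kappa^3}-\frac{C_1}{k^2}\,d(z)^2\qquad(z'\in\RR^{2n}),
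\end{equation}
where $C_1:=128\kappa^3$. If $z\in\G(S)$, then $\ell_z(z')=q(z')-q(z'-z)$.
\end{lemma}

\begin{proof}
Write $z=(x,Sy)$, $z'=(x',Sy')$, $d:=d(z)$, and $r^2:=\|x'-x\|^2+\|y'-y\|^2$. By Lemma~\ref{l:curl}\ref{l:curl2}, $\delta:=\curl S\le8\kappa/k\le1/(2\kappa)$. Since $(q+B)(z)=\scal y{Sy}+I(y,x)$, we have
\begin{equation}\label{e:four}
(q+B)(z')-(q+B)(z)-\scal{x'-x}{Sx}-\scal y{Sy'-Sy}=\LL(x',x)+\LL(y,y')+\Gamma,
\end{equation}
where $\Gamma:=I(y',x')-I(y',y)-I(y,x)-I(x,x')$. Apply Lemma~\ref{l:curl}\ref{l:curl1} to the triangles $x,y,x'$ and $y,y',x'$ to obtain
\[
|\Gamma|\le\frac\delta2\,d\,\|x'-x\|+\frac\delta2\|y'-y\|\bigl(d+\|x'-x\|\bigr)\le\delta dr+\frac{\delta r^2}4\le2\kappa\delta^2d^2+\frac{r^2}{4\kappa}.
\]
By \eqref{e:L}, the quantity in \eqref{e:four} is thus at least $r^2/(4\kappa)-C_1d^2/k^2$. The remainder in the first-order expansion of $q$ at $z$ is $q(z'-z)\ge-\kappa r^2/2$.

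Now $H=\alpha(q+B)+(1-\alpha)q$, and we let $\ell_z$ be the same combination of the two affine parts. Then \eqref{e:almost} follows from
\[
\frac\alpha{4\kappa}-\frac{(1-\alpha)\kappa}2\ge\frac1{8\kappa}\qquad\text{and}\qquad r\ge\frac{\|z'-z\|}\kappa.
\]
When $x=y$, both affine parts equal the tangent of $q$ at $z$.
\end{proof}

For the rest of the section, we fix two numbers $\alpha<\alpha'$ by
\[
(\alpha,\alpha'):=\begin{cases}\bigl(1-1/(8\kappa^2),\,1\bigr)&\text{if }k\ge16\kappa^2,\\ (2\kappa^4,\,3\kappa^4)&\text{otherwise}.\end{cases}
\]

\begin{lemma}\label{l:coer}
There is $c_1>0$ such that $q(z'-\bar z)+\alpha B(z')\ge c_1\|z'-\bar z\|^2$ for all $\bar z\in\G(S)$ and $z'\in\RR^{2n}$.
\end{lemma}

\begin{proof}
For $k\ge16\kappa^2$, this is \eqref{e:almost} at $z=\bar z$. Otherwise, write $\bar z=(y,Sy)$ and $z'=(x',Sy')$. Then
\[
q(z'-\bar z)\ge\frac{\|y'-y\|^2}\kappa-\kappa\,d(z')\|y'-y\|\ge\frac{\|y'-y\|^2}{2\kappa}-\frac{\kappa^3}2d(z')^2,
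\]
while $\alpha B(z')\ge\kappa^3d(z')^2$ and $\|z'-\bar z\|\le d(z')+(1+\kappa)\|y'-y\|$.
\end{proof}

\begin{corollary}[Coarse accuracy]\label{c:coarse}
There is $h\in\HH(S)$ such that
\[
|\D_h(x,y)-\LL(x,y)|\le Ck^{-2}\|x-y\|^2\qquad(x,y\in\RR^n).
\]
Consequently, Theorem~\ref{t:main}\ref{t:main1} holds.
\end{corollary}

\begin{proof}
If $k<16\kappa^2$, take $h=F_S$. Lemma~\ref{l:coer} gives $0\le F_S-q\le\alpha B$, which suffices because $k$ is bounded.

Otherwise, apply Lemma~\ref{l:almost} to $q+B$ and take $h:=\sup_z(\ell_z-C_1k^{-2}d(z)^2)$. This function is convex and lower semicontinuous, and
\[
\max\{F_S,\ q+B-C_1k^{-2}d^2\}\le h\le q+B.
\]
Thus $h=q$ on $\G(S)$ and $h>q$ elsewhere. Finally, a Riemann sum with $J$ nodes computes $\LL(x,y)$ within $\kappa\|x-y\|^2/J$.
\end{proof}

\subsection{The entropic representative}

We now construct a representative that can be evaluated to any accuracy. For a scale $s\in[0,+\infty]$, define
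\[
U_{s,z}(z'):=q(z'-z)+\max\{\alpha B(z'),\ \alpha'B(z')-s^2\},\qquad M_s(z):=-\min_{z'}U_{s,z}(z').
\]
For fixed $z'$, the function $z\mapsto q(z)-U_{s,z}(z')$ is affine. We will replace the maximum of these affine functions by an integral of their exponentials. The second term in the braces makes the scales far below $d(z)$, which would be expensive to compute, irrelevant.

Fix $z=(x,Sy)$, and write $d:=d(z)$, $\bar z:=(y,Sy)$, and $t:=\|z'-\bar z\|$. We have $|q(z'-z)-q(z'-\bar z)|\le dt$, so Lemma~\ref{l:coer} gives
\begin{equation}\label{e:Ulow}
U_{s,z}(z')\ge c_1t^2-dt\ge\frac{c_1}2t^2-\frac{d^2}{2c_1}.
\end{equation}
Since $U_{s,z}(\bar z)=0$, the minimum is attained, every minimizer has $t\le d/c_1$, and $0\le M_s(z)\le d^2/(2c_1)$. Moreover, \eqref{e:Blip} yields
\begin{equation}\label{e:Ulip}
|U_{s,z}(z'+u)-U_{s,z}(z')|\le C(d+t+\|u\|)\|u\|.
\end{equation}

\begin{lemma}\label{l:M}
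There are constants $c_2,C_2$ such that the following hold:
\begin{enumerate}
\item\label{l:M1} $M_s(z)\le\min\{M_\infty(z),\ M_0(z)+s^2\}$.
\item\label{l:M2} $M_s(z)=M_\infty(z)$ whenever $s\ge C_2d$.
\item\label{l:M3} $M_\infty(z)\ge M_0(z)+c_2d^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:M1}: This follows from $U_{s,z}=\max\{U_{\infty,z},\,U_{0,z}-s^2\}$.

\ref{l:M2}: A minimizer $z'$ of $U_{\infty,z}$ has $t\le d/c_1$, and so $(\alpha'-\alpha)B(z')\le C_2^2d^2$ for a suitable $C_2$. For $s\ge C_2d$, it follows that $U_{s,z}(z')=U_{\infty,z}(z')$.

\ref{l:M3}: Let $z'$ minimize $U_{0,z}=q(\cdot-z)+\alpha'B$. The gradient of $q(\cdot-z)$ at $z'$ has norm $\|z'-z\|$. By \eqref{e:Blip}, minimality forces $\|z'-z\|\le Cd(z')$. Hence $d\le d(z')+(1+\kappa)\|z'-z\|\le Cd(z')$, and
\[
M_\infty(z)\ge-U_{\infty,z}(z')=M_0(z)+(\alpha'-\alpha)B(z')\ge M_0(z)+c_2d^2.\qedhere
\]
\end{proof}

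For $N\ge2$ and $0<s<\infty$, set $\beta:=Nn/s^2$ and
\begin{equation}\label{e:E}
E_s(z):=\frac1\beta\log\Bigl(\frac1{V_s}\int_{\RR^{2n}}e^{-\beta U_{s,z}(z')}\,dz'\Bigr),\qquad V_s:=\int_{\RR^{2n}}\exp\Bigl(-\frac{c_1n\|u\|^2}{2s^2}\Bigr)du.
\end{equation}

\begin{lemma}\label{l:laplace}
For each $\eta>0$, there is $N\ge2$, depending only on $\eta$ and $\kappa$, such that for all $s$ and $z$,
\[
M_s(z)-\eta(d^2+s^2)\le E_s(z)\le M_s(z)+\eta d^2.
\]
\end{lemma}

\begin{proof}
Abbreviate $U:=U_{s,z}$ and $M:=M_s(z)\ge0$. By \eqref{e:Ulow},
\[
-\beta U\le\beta M-\frac\beta NU\le\beta M+\frac{\beta d^2}{2c_1N}-\frac{c_1nt^2}{2s^2}.
\]
Integrating gives $E_s(z)\le M+d^2/(2c_1N)$. If $z'$ minimizes $U$, then \eqref{e:Ulip} gives
\[
U(z'+u)\le-M+C(d+\|u\|)\|u\|\le-M+\frac{Cd^2}{\sqrt N}+2C\sqrt N\,\|u\|^2.
\]
The integral of $\exp(-2C\sqrt N\beta\|u\|^2)$ over $\RR^{2n}$ equals $V_s\bigl(c_1/(4CN^{3/2})\bigr)^n$. Therefore
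\[
E_s(z)\ge M-\frac{Cd^2}{\sqrt N}-\frac{s^2}N\log\frac{4CN^{3/2}}{c_1}.
\]
It remains to take $N$ large.
\end{proof}

Set $K:=2+8C_2^2$ and $\eta:=c_2/(2K)$, and fix $N$ as in Lemma~\ref{l:laplace}. We define the \emph{entropic representative} of $S$ by
\begin{equation}\label{e:h}
h_S(z):=q(z)+\sup_{s\in\{2^j:\,j\in\mathbb Z\}}\bigl(E_s(z)-\eta s^2\bigr).
\end{equation}

\begin{theorem}[The representative $h_S$]\label{t:rep}
We have $h_S\in\HH(S)$ and $cd(z)^2\le h_S(z)-q(z)\le Cd(z)^2$. If $d(z)>0$, then the supremum in \eqref{e:h} is attained at a scale with $cd(z)\le s\le Cd(z)$.
\end{theorem}

\begin{proof}
The function $\beta(q+E_s)$ is the logarithm of an integral of exponentials of affine functions. It is finite, and it is convex by H\"older's inequality. Hence $h_S$ is convex and lower semicontinuous.

If $d=0$, then $M_s(z)=0$ and $-\eta s^2\le E_s(z)\le0$, so that $h_S(z)=q(z)$.

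Let $d>0$, and put $T:=M_\infty(z)-\eta(K-1)d^2$. Lemmas~\ref{l:M} and \ref{l:laplace} give
\begin{align*}
E_s(z)-\eta s^2&\ge M_\infty(z)-\eta d^2-2\eta s^2\ge T&&\text{if }C_2d\le s\le2C_2d,\\
E_s(z)-\eta s^2&\le M_\infty(z)+\eta d^2-\eta s^2\le T&&\text{if }s^2\ge Kd^2,\\
E_s(z)-\eta s^2&\le M_\infty(z)-c_2d^2+s^2+\eta d^2\le T&&\text{if }s^2\le c_2d^2/2.
\end{align*}
The first range contains a power of $2$, which proves the claim about scales. Finally, $T\ge c_2d^2/2$ by Lemma~\ref{l:M}\ref{l:M3}, and $h_S(z)-q(z)\le M_\infty(z)+\eta d^2\le Cd^2$.
\end{proof}

\subsection{Evaluation of the entropic representative}

\begin{theorem}\label{t:eval}
For every $\eps\in\left]0,1/2\right]$, the choice $h_{S,\omega}=h_S$ admits a scheme for $\M_{n,k}$ of accuracy $\eps$ and cost at most $(n/\eps)^C\exp(Cn/k^2)$. Consequently, Theorem~\ref{t:main}\ref{t:main2} holds.
\end{theorem}

\begin{proof}
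If $x=y$, return $0$. Otherwise, let $z=(x,Sy)$ and keep the notation $d,\bar z,t$. By Theorem~\ref{t:rep}, we need $E_s(z)$ for at most $C$ known scales, and for each of them $cn\le\beta d^2\le Cn$. Fix such a scale and write $U:=U_{s,z}$. After rescaling $\eps$ by a constant, it suffices to compute $\log\int e^{-\beta U}$ within $C\eps$ with probability at least $1-\eps$.

\emph{Localization.} Lemma~\ref{l:laplace} gives $\int e^{-\beta U}\ge V_se^{-Cn}$. For $\rho\ge1$, it follows from \eqref{e:Ulow} and $N\ge2$ that
\[
\int_{t\ge\rho d}e^{-\beta U}\le\exp\Bigl(\frac{\beta d^2}{2c_1}-\frac{c_1\beta\rho^2d^2}4\Bigr)\int e^{-c_1\beta t^2/4}\,dz'\le V_s\exp(Cn-cn\rho^2).
\]
Take $\rho^2:=C(1+n^{-1}\log(1/\eps))$, with $C$ so large that the ball $\{t\le\rho d\}$ carries at least the fraction $1-\eps$ of the integral.

Let $W(z'):=C_3(t^2-2\rho^2d^2)$ and $\widetilde U:=\max\{U,W\}$. By \eqref{e:Ulow} and \eqref{e:Ulip},
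\begin{equation}\label{e:Uboth}
-d^2/(2c_1)\le U(z')\le C(d+t)t.
\end{equation}
For large $C_3$, we therefore have $\widetilde U=U$ where $t\le\rho d$, and $\widetilde U=W$ where $t\ge2\rho d$. Define
\[
f(u):=\beta\,\widetilde U(\bar z+\rho d\,u)\qquad(u\in[-1,1]^{2n}).
\]
Then $(\rho d)^{2n}\int e^{-f}$ lies between $(1-\eps)\int e^{-\beta U}$ and $\int e^{-\beta U}$.

\emph{Approximate convexity.} We claim that, for each $z'$, the function $\widetilde U$ has an affine minorant whose value at $z'$ is at least $\widetilde U(z')-C\rho^2d^2/k^2$. If $\widetilde U(z')=W(z')$, take the tangent of $W$. Otherwise $t<2\rho d$, and so $d(z')\le C\rho d$. If $k<16\kappa^2$, take the constant minorant in \eqref{e:Uboth}. If $k\ge16\kappa^2$, note that $U$ is the maximum of two functions that differ from $q+\alpha B$ and $q+\alpha'B$ by affine terms, and apply Lemma~\ref{l:almost} to the one that is active at $z'$. This proves the claim.

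The supremum of these minorants is convex. Hence $f$ is within uniform distance
\[
b:=C\bigl(n+\log(1/\eps)\bigr)/k^2
\]
of a convex function.

\emph{Access to $f$.} To evaluate $B(x',v')$, we need $S^{-1}v'$ and a line integral. By \eqref{e:cond}, the map $\xi\mapsto\xi-\kappa^{-3}(S\xi-v')$ is a contraction with ratio $\sqrt{1-\kappa^{-4}}$ and fixed point $S^{-1}v'$. Replace $S^{-1}v'$ by the $J$th iterate started at $y$. This iterate is a $C$-Lipschitz function of $v'$, and it equals $y$ when $v'=Sy$. Replace the line integral by a Riemann sum with $J$ nodes. These two changes alter $B(z')$ by at most $Ct^2/J$.

On our cube, $\beta t^2\le Cn^2\rho^2$. With $J:=\lceil Cn^2\rho^2/\eps\rceil$, we thus obtain a function $\hat f$ such that $|\hat f-f|\le\eps$. It is $Cn^{3/2}\rho^2$-Lipschitz by the argument for \eqref{e:Blip}, and each of its values is computed exactly from $CJ$ queries. Fact~\ref{f:AK}, applied to $\hat f$ with defect $b+\eps$, completes the proof.
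\end{proof}

\section{A lower bound framework for generalized Bregman distances}\label{s:lower}

Let $e$ be the first coordinate vector. In this section, $w$ is a unit vector orthogonal to $e$, and a \emph{random} $w$ is uniformly distributed among such vectors. Fix $\chi\in C^\infty(\RR)$ with $\chi(0)=1$ and $\chi=0$ on $\left[1,\infty\right[$. Define
\[
R(u):=\nabla\bigl(\scal eu\,\chi(\|u\|^2)\bigr)=\chi(\|u\|^2)\,e+2\scal eu\,\chi'(\|u\|^2)\,u.
\]
Then $R(0)=e$, the field $R$ vanishes where $\|u\|\ge1$, and $R'$ is symmetric. Let $P_w$ be the orthogonal projection onto $w^\perp$. There is an absolute constant $C_0\ge1$ such that $\|R\|\le C_0$, $\|R'\|\le C_0$, and
\begin{equation}\label{e:transverse}
\bigl\|P_w\bigl(R(u-\tau w)-R(u)\bigr)\bigr\|\le C_0\tau^2\qquad\text{if $\scal uw$ lies between $0$ and $\tau$}.
\end{equation}
Indeed, $P_wR(u)$ depends only on $P_wu$ and $\|u\|^2$, and it vanishes when $\|P_wu\|\ge1$. Passing from $u$ to $u-\tau w$ fixes $P_wu$ and changes $\|u\|^2$ by at most $\tau^2$.

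We set $a_*:=(1-\kappa^{-1})/(10C_0)$. Note that the bound $\|S'-\Id\|\le1-\kappa^{-1}$ implies \eqref{e:cond}.

\subsection{The two extreme representatives}

We begin with the two distances computed in \cite{BDL21}.

\begin{proposition}\label{p:ends}
A scheme of accuracy $\eps\le c$ that always selects $F_S$, or always selects $\sigma_S$, has cost at least $c\exp(cn)$. This holds even on the class of gradients that satisfy \eqref{e:cond}.
\end{proposition}

\begin{proof}
For $S=\Id$, we have $\D_{F_S}(0,e)=1/4$ and $\D_{\sigma_S}(0,e)=\infty$; see \cite[Example~3.1]{BDL21}. We compare $\Id$ with gradients $S_w$ that satisfy \eqref{e:cond} and fix $e$.

For the Fitzpatrick function, let $r:=a_*/16$, $\xi_w:=e/2+2rw$, and $S_w\xi:=\xi-a_*rR((\xi-\xi_w)/r)$. Inequality \eqref{e:low} at $\xi_w$ gives $\D_{F_{S_w}}(0,e)\ge1/4+a_*^2/64$.

For the largest representative, let $r:=1/a_*$ and $S_w\xi:=\xi+\sum_\pm R((\xi\mp2rw)/r)$. Then $S_w(\pm2rw)=e\pm2rw$, and \eqref{e:up} gives $\D_{\sigma_{S_w}}(0,e)\le4r^2$.

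In either case, for small $c$, the runs on $\Id$ and on $S_w$ must differ with probability at least $1/2$. But $S_w\xi\ne\xi$ forces $|\scal uw|>\|u\|/3$, where $u=\xi-e/2$ in the first case and $u=\xi$ in the second. For random $w$, Fact~\ref{f:cap} now gives $2Q\exp(-(n-1)/18)\ge1/2$.
\end{proof}

\subsection{Arbitrary representatives}

When the scheme is free to choose $h$, the correct output is no longer determined by $S$. We use instead the convexity that links the outputs at different inputs. For $0\le a\le a_*$ and $p\in\RR^n$, consider the gradient
\[
S_{a,p}\,\xi:=\xi+aR(\xi-p+ae).
\]
It belongs to $\M_{n,k}$ for every $k$, and $S_{a,p}(p-ae)=p$. Put $\theta:=a_*^2/(4\kappa)$.

\begin{lemma}[Gluing three gradients]\label{l:glue}
There is an integer $1\le m\le Ck^2$ for which the following holds with $\Delta:=\sqrt{\theta/(4m)}$. Given $p$, $w$, and $0\le a<a'\le a_*$ with $a'-a=a_*/m$, put
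\[
(a_0,p_0):=(a',p),\qquad(a_\pm,p_\pm):=(a,p\pm\Delta w).
\]
There is a smooth $S\in\M_{n,k}$ that, for each $j\in\{0,+,-\}$, agrees with $S_{a_j,p_j}$ on
\[
\Omega_j:=\{\xi:\ |\scal{\xi-p_j}w|<\Delta/3\ \text{ or }\ \|\xi-p_j\|>7/4\}.
\]
For every $h\in\HH(S)$, the numbers $D_j:=\D_h(p_j,p_j-a_je)$ lie in $[0,4]$ and satisfy
\begin{equation}\label{e:three}
D_0\le\tfrac12(D_++D_-)+\Delta^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta\colon\RR\to[0,1]$ be smooth, with $\zeta=0$ on $\left]-\infty,1/3\right]$, $\zeta=1$ on $\left[2/3,\infty\right[$, and $|\zeta'|\le4$. Define
\[
S\xi:=S_{a',p}\,\xi+\sum_\pm\zeta\Bigl(\pm\frac{\scal{\xi-p}w}\Delta\Bigr)Z_\pm(\xi),\qquad Z_\pm:=S_{a,p_\pm}-S_{a',p}.
\]
At each point, at most one of the two weights is nonzero, and $S$ agrees with the three gradients on the three slabs. Since $a_*,\Delta\le1/4$, all three gradients equal $\Id$ where $\|\xi-p_j\|>7/4$. This proves the claim about $\Omega_j$.

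Split $Z_\pm=(S_{a,p_\pm}-S_{a,p})+(S_{a,p}-S_{a',p})$. The second term has norm at most $2C_0/m$. The first has norm at most $C_0a_*\Delta$. Where the corresponding $\zeta'$ is nonzero, \eqref{e:transverse} bounds the projection of the first term onto $w^\perp$ by $C_0\Delta^2$.

The Jacobian $S'$ is a convex combination of the symmetric Jacobians of the three gradients, plus at most one term $\pm\Delta^{-1}\zeta'Z_\pm w^\top$. As $\|Zw^\top-wZ^\top\|=\|P_wZ\|$, we obtain
\[
\|S'-\Id\|\le5C_0a_*+\frac{8C_0}{m\Delta},\qquad\curl S\le4C_0\Delta+\frac{8C_0}{m\Delta}.
\]
Here $5C_0a_*=(1-\kappa^{-1})/2$, and both $\Delta$ and $1/(m\Delta)$ are at most $C/\sqrt m$. For $m=\lceil Ck^2\rceil$ with $C$ large, it follows that $\|S'-\Id\|\le1-\kappa^{-1}$ and $\curl S\le2/(\kappa k)$. By Lemma~\ref{l:curl}\ref{l:curl3}, $S\in\M_{n,k}$.

Since $w\perp e$, we have $S(p_j-a_je)=p_j$, and so $D_j=h(p_j,p_j)-\|p_j\|^2$. Now \eqref{e:three} follows from the convexity of $h$ and the identity $\frac12(\|p_+\|^2+\|p_-\|^2)=\|p\|^2+\Delta^2$. Finally, $S(p_j\pm2e)=p_j\pm2e$, so \eqref{e:up} gives $D_j\le4$.
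\end{proof}

\begin{theorem}[All representatives are expensive]\label{t:lower}
Let $m$ be as in Lemma~\ref{l:glue}. Every scheme for $\M_{n,k}$ of accuracy $\eps\le\theta/(80m)$ has cost
\[
Q\ge\frac\theta{32m}\exp\Bigl(\frac{\theta(n-1)}{288m}\Bigr).
\]
Consequently, Theorem~\ref{t:main}\ref{t:main3} holds.
\end{theorem}

\begin{proof}
Replace every output $A$ by $\min\{A,4\}$. All distances that occur below are at most $4$, by \eqref{e:up}, so this does not increase the error. Let $p$ be uniformly distributed in a ball of radius $r$, independently of $\omega$. Let $G(a)$ be the expected output for the operator $S_{a,p}$ and the input $(p,p-ae)$.

For $a=0$, the distance is $0$. For $a=a_*$, it is at least $\theta$, by \eqref{e:low} with $\xi$ the midpoint of the input pair. Thus
\begin{equation}\label{e:ends}
G(0)\le4\eps,\qquad G(a_*)\ge\theta-2\eps.
\end{equation}

Let $a'=a+a_*/m$, let $w$ be random and independent of $(p,\omega)$, and let $S$ be the operator of Lemma~\ref{l:glue}. Run the algorithm on $S$ at the three inputs $(p_j,p_j-a_je)$, with the same $\omega$, and call the outputs $A_j$. With probability at least $1-3\eps$, all three are within $\eps$ of the distances given by the single function $h_{S,\omega}$. By \eqref{e:three},
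\begin{equation}\label{e:threeA}
\mathbb E\bigl[A_0-\tfrac12(A_++A_-)\bigr]\le\Delta^2+14\eps.
\end{equation}

Next, compare the $j$th run with the run on $S_{a_j,p_j}$ at the same input. The queries of the latter run are determined by $(p_j,\omega)$, and the two runs coincide if all these queries lie in $\Omega_j$. As $r\to\infty$, the total variation distance between the laws of $(p_j,w,\omega)$ and $(p,w,\omega)$ tends to $0$. Up to an error $o(1)$, we may therefore treat $w$ as independent of $(p_j,\omega)$.

A query $\xi\notin\Omega_j$ has $\|\xi-p_j\|\le2$ and $|\scal{\xi-p_j}w|\ge\Delta/3$. By Fact~\ref{f:cap}, the two runs differ with probability at most $\nu+o(1)$, where
\[
\nu:=2Q\exp\bigl(-(n-1)\Delta^2/72\bigr).
\]
Hence $|\mathbb EA_j-G(a_j)|\le4\nu+o(1)$, and \eqref{e:threeA} becomes
\[
G(a+a_*/m)\le G(a)+\Delta^2+14\eps+8\nu+o(1).
\]
Sum this over the $m$ steps from $0$ to $a_*$, use \eqref{e:ends}, and let $r\to\infty$. We obtain
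\[
\theta\le m\Delta^2+20m\eps+8m\nu\le\theta/2+8m\nu.
\]
So $\nu\ge\theta/(16m)$, which is the stated bound.
\end{proof}

\begin{remark}[Stronger oracles]
The sets $\Omega_j$ are open, so the proof still applies when a query returns all derivatives of $S$. It also applies when the algorithm may query $S^{-1}$ and the resolvents $(\Id+\lambda S)^{-1}$. For $S_{a_j,p_j}$, such a query returns a point $\xi$. If $\xi\in\Omega_j$, then the same query returns $\xi$ for $S$.
\end{remark}

\subsection{Crude approximation and NP-hardness}

If we drop the bound on the condition number, it becomes hard even to find a single number near the interval $[\D_{F_S}(x,y),\D_{\sigma_S}(x,y)]$, which contains the values of all GBDs.

\begin{lemma}\label{l:phi}
Let $\varphi\colon\RR^{n-1}\to\RR$ be even and positively homogeneous, with Lipschitz constant less than $2$. Then $S_\varphi(t,u):=(t+\varphi(u),u)$ is strongly monotone and Lipschitz. For every $h\in\HH(S_\varphi)$ and every unit vector $u$,
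\[
\varphi(u)>0\implies\D_h(0,e)\le\frac1{\varphi(u)^2},\qquad\quad\varphi(u)<0\implies\D_h(0,e)\ge\frac1{4-\varphi(u)^2}.
\]
\end{lemma}

\begin{proof}
Strong monotonicity holds because the form $t^2-\ell tr+r^2$ is positive definite for $0\le\ell<2$. Note that $S_\varphi e=e$, and let $\ell:=|\varphi(u)|$. If $\varphi(u)>0$, then $S_\varphi(0,\pm u/\ell)=e\pm(0,u/\ell)$, and \eqref{e:up} applies. If $\varphi(u)<0$, then \eqref{e:low} at $\xi=(t,\ell tu/2)$, where $t\ge0$, gives $\D_h(0,e)\ge t-(1-\ell^2/4)t^2$. Maximize over $t$.
\end{proof}

\begin{theorem}[Approximation within a factor]\label{t:factor}
Let $\Lambda\ge1$. Suppose that an algorithm makes at most $Q$ queries and, for every strongly monotone Lipschitz operator $S$, returns a number in
\[
\bigl[\D_{F_S}(0,e),\ \Lambda\,\D_{\sigma_S}(0,e)\bigr]
\]
with probability at least $2/3$. Then $Q\ge\frac1{12}\exp\bigl((n-1)/(16\Lambda)\bigr)$.
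\end{theorem}

\begin{proof}
Let $\tau^2:=1/(8\Lambda)$. For a random unit vector $w\in\RR^{n-1}$, put
\[
\Omega_w:=\{u:|\scal uw|\le\tau\|u\|\},\qquad\varphi:=2\sqrt{1-\tau^2}\,\dist(\cdot,\Omega_w).
\]
Then $\varphi(w)\ge2(1-\tau^2)$, so $\varphi(w)^2>3$ and $4-\varphi(w)^2\le1/\Lambda$. By Lemma~\ref{l:phi}, a correct output is less than $\Lambda$ for $S_\varphi$, and at least $\Lambda$ for $S_{-\varphi}$.

For one of these two operators, the output of the run on $\Id$ is thus incorrect with probability at least $1/2$. Both agree with $\Id$ on $\RR\times\Omega_w$. By Fact~\ref{f:cap}, we conclude that $2Q\exp(-(n-1)\tau^2/2)\ge1/6$.
\end{proof}

The difficulty remains when the operator is given by a formula. For rational matrices $A_1,A_2$, define an operator on $\RR^n$ by
\begin{equation}\label{e:pl}
S(t,u_1,u_2):=\bigl(t+\|A_1u_1\|_1-\|A_2u_2\|_1,\ u_1,\ u_2\bigr).
\end{equation}
The last step of the next proof is Selman's argument on selective sets \cite{Sel79}.

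\begin{theorem}[NP-hardness]\label{t:NP}
Suppose that a polynomial-time algorithm, given $A_1,A_2$ for which \eqref{e:pl} is strongly monotone, returns a number within $1/(2n)$ of $\D_h(0,e)$ for some $h\in\HH(S)$. Then $\mathrm P=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Call a list of triples of vertices \emph{colourable} if the vertices have a two-colouring in which no triple is monochromatic. Deciding colourability is NP-complete \cite{Lov73}.

Take two nonempty lists, exactly one of which is colourable. By repeating triples, we may assume that both have length $m$. Replace each triple by a triangle, and let $N_i$ be the signed vertex--edge incidence matrix of the $i$th multigraph. Then
\[
\gamma_i:=\max_{\|u\|=1}\|N_iu\|_1^2=\max_{s\in\{\pm1\}^{\text{vertices}}}\|N_i^\top s\|^2.
\]
A monochromatic triple contributes $0$ to $\|N_i^\top s\|^2$, and any other triple contributes $8$. So $\gamma_i=8m$ for the colourable list, and $\gamma_i\le8m-8$ for the other.

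Choose a rational $\lambda>0$ with $O(\log(2m))$ bits such that $1/(4m-1)\le\lambda^2<1/(4m-2)$, and set $A_i:=\lambda N_i$. Then $n=6m+1$. The function $\varphi(u_1,u_2):=\|A_1u_1\|_1-\|A_2u_2\|_1$ has Lipschitz constant at most $\lambda\sqrt{\gamma_1+\gamma_2}<2$. By Lemma~\ref{l:phi}, every $h\in\HH(S)$ satisfies
\begin{align*}
\D_h(0,e)&\le\frac1{8m\lambda^2}\le\frac12-\frac1{8m}&&\text{if the first list is colourable},\\
\D_h(0,e)&\ge\frac1{4-8m\lambda^2}\ge\frac12+\frac1{8m}&&\text{if the second list is colourable}.
\end{align*}
As $1/(2n)<1/(8m)$, the algorithm identifies the colourable list. On other pairs of lists, we stop it at its time bound and let it select either one.

Now take a Boolean formula, set its first variable to true and to false, and reduce the two resulting formulas to lists of triples. Keep the formula whose list is selected. If the original formula is satisfiable, then so is the one that we keep. Repeating this for every variable decides satisfiability in polynomial time.
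\end{proof}

\section{Conclusion}\label{s:conclusion}

The freedom to choose a representative function does not make generalized Bregman distances tractable in general. For well-conditioned operators, the ratio $n/k^2$ governs their cost. Section~\ref{s:upper} constructs a representative that attains this exponent, and Section~\ref{s:lower} shows that no other representative does better. The lower bounds apply in particular to self-conjugate representatives, and so to the convex variational principles built from them. A catalogue of computable GBDs must therefore rely on structure beyond monotonicity, such as linearity or a high order of cyclic monotonicity.

\subsubsection*{Future work}

We have not tracked the dependence of the constants on $\kappa$, and we do not know the correct exponent for ill-conditioned or set-valued $k$-cyclically monotone operators. The polynomial factor in Theorem~\ref{t:eval} comes from a general integration algorithm and is far from practical. It would also be of interest to know whether Theorem~\ref{t:NP} holds for monotone polynomial maps of bounded degree.

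\end{document}
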